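\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf Receding Horizon Learning for Unknown Linear Systems:
A Counterexample and a Short Proof of a Corrected Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ebenbauer, Pfitz and Yu stated that their receding horizon learning scheme
steers an unknown stabilizable and detectable linear system to zero whenever
the optimal solutions have bounded gains along the closed loop trajectory.
A scalar example shows that this statement is false. We give a short,
self-contained proof of a corrected theorem for the same scheme. Convergence
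holds under three conditions on which the original argument relies: the
estimated reachability matrices have bounded pseudoinverses, the estimated
models can asymptotically steer the current state to zero, and the estimation
cost does not degenerate over time. More generally, it holds under the
bounded-gain hypothesis together with a rate condition. As in the original
argument, the Bregman distance of the estimator is assumed convex in its second
argument.
\end{abstract}

\section{Introduction}

A certainty equivalence controller fits a model to past data and then acts as
if the model were exact. Ebenbauer, Pfitz and Yu \cite{EPY} proposed such a
controller for unknown linear systems. It combines a proximal estimator with a
receding horizon law whose terminal weight does not depend on the model. Their
main result \cite[Theorem 3]{EPY} asserts that state and input tend to zero,
provided that the optimal solutions have bounded gains along the closed loop
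\cite[Assumption 5\,b)]{EPY}. The argument passes through two auxiliary optimal
control problems and six lemmas. All our references to \cite{EPY} concern its
arXiv text.

The main obstacle for such controllers has long been known: the estimated model
may approach one that cannot be stabilized. Classical analyses of indirect
adaptive control exclude this by a condition on the estimates, and then exploit
that the estimates are bounded, vary slowly and predict well
\cite{GS,Praly,deL}. We follow that pattern. Stabilization by a zero terminal
constraint and the comparison with a shifted input sequence are standard in
receding horizon control \cite{KP,KG}, and our treatment of the estimator uses
the usual descent inequality for proximal steps \cite{Roc}. The closest recent
work we know is by K\"ohler \cite{Koe}. For a different adaptive scheme, he
shows that the optimal cost contracts up to the prediction error and the
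parameter increment. His guarantees are semi-global for stable systems and
regional for stabilizable ones. We know of no other proof or correction of the
theorem of \cite{EPY}.

This paper makes two contributions. The first is negative: we do not prove
\cite[Theorem 3]{EPY} as printed, because it is false. In
Example~\ref{ex1} all its hypotheses hold and every estimated model is
controllable, yet the state is constantly equal to one. The proof in \cite{EPY}
needs a second gain bound, Assumption 5\,a) there, and wrongly infers it from
Assumption 5\,b). It also tacitly needs the time-varying estimation cost not to
degenerate (Example~\ref{ex2}).

The second contribution is a short proof of the corrected statement.
Theorem~\ref{main}\,(b) contains the theorem of \cite{EPY} once the hypotheses
used in its proof are made explicit. Theorem~\ref{main}\,(a) is more general. It
keeps Assumption 5\,b) and adds only that a certain sequence $\beta(k)$ tends to
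zero. Boundedness of $\beta(k)$ would not suffice (Example~\ref{ex3}).

Three choices make the proof short. The Lyapunov function is the square root of
the running cost alone, so that all perturbations are handled by the triangle
inequality and no auxiliary value function has to be analyzed. Only one-step
prediction errors occur, and the estimates need not converge. Finally, the
Cayley--Hamilton theorem replaces the Kalman decomposition. Nothing beyond
elementary linear algebra and convexity is used.

\section{Problem Statement}

The unknown plant is
\begin{equation}\label{sys}
z(k+1)=Fz(k)+Gv(k),\qquad y(k)=Hz(k),\qquad k=0,1,\dots,
\end{equation}
where $z(k)\in\mathbb R^n$, $v(k)\in\mathbb R^q$ and $y(k)\in\mathbb R^p$.

\begin{ass}\label{aplant}
The pair $(F,H)$ is detectable, and an integer $m\ge n$ is given.
\end{ass}

Stabilizability of $(F,G)$ is also assumed in \cite{EPY}, but our proofs do not
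use it. The scheme works with the measured vectors
\begin{equation}\label{state}
\begin{split}
x(k)&=\big(y(k),\dots,y(k-m+1),\,v(k-1),\dots,v(k-m+1)\big)\in\mathbb R^{\bar n},\\
\varphi(k)&=\big(x(k),v(k)\big),
\end{split}
\end{equation}
where $\bar n=mp+(m-1)q$ and signals vanish at negative times. Thus $x(k)$ is
the augmented state of \cite[Remark 4]{EPY}. Tuples denote stacked column
vectors, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.

The question is when $z(k)\to0$ and $v(k)\to0$. Sections~\ref{sctrl} and
\ref{sest} treat the controller and the estimator separately,
Section~\ref{sall} joins them, and Section~\ref{sex} contains the
counterexamples. The proofs of the theorems and of Lemma~\ref{signal} are
collected in the Appendix.

\section{The Receding Horizon Control Scheme}\label{sctrl}

\subsection{Problem Setup}

In this section $x(k)\in\mathbb R^{\bar n}$ is any sequence of states and
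$\theta(k)=[A(k)\;\,B(k)]$ is any sequence of models. At time $k$ the controller
of \cite{EPY} solves
\begin{equation}\label{mpc}
\begin{split}
\min_{u=(u_0,\dots,u_{N-1})}\;&\sum_{i=0}^{N-1}\big(x_i^\top Qx_i+u_i^\top Ru_i\big)
+\frac{\alpha\|x(k)\|^2}{\epsilon(k)}\,x_N^\top Q_Nx_N\\
\text{s.t. }\;&x_{i+1}=A(k)x_i+B(k)u_i,\qquad x_0=x(k).
\end{split}
\end{equation}

\begin{ass}\label{actrl}
$N\ge1$, $\alpha>0$, the matrices $Q,R,Q_N$ are positive definite, and
$0<\epsilon(k)\to0$.
\end{ass}

Let $u(k)$ be the unique minimizer. The applied input $v(k)$ is its first block
$u_0(k)$. Of the bounded-gain hypothesis \cite[Assumption 5\,b)]{EPY} we need
only that, for some $M$,
\begin{equation}\label{gain}
\|u(k)\|\le M\|x(k)\|\qquad\text{for all }k.
\end{equation}

Let the model $\theta(k)$ run from an arbitrary $x_0$ with inputs $u$, and
define the linear maps
\[
S_k(x_0,u)=\big(Q^{1/2}x_i,\,R^{1/2}u_i\big)_{i=0}^{N-1},\qquad
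T_k(x_0,u)=Q_N^{1/2}x_N .
\]
The objective in \eqref{mpc} is then
$\|S_k(x(k),u)\|^2+\alpha\|x(k)\|^2\|T_k(x(k),u)\|^2/\epsilon(k)$. The block of
$T_k$ that acts on $u$ is the weighted reachability matrix
$E_k=Q_N^{1/2}[A(k)^{N-1}B(k),\dots,B(k)]$. With $E_k^+$ its Moore--Penrose
pseudoinverse, put
\[
\kappa(k)=\|E_k^+\|,\qquad d(k)=\min_u\|T_k(x(k),u)\| .
\]
So $\kappa(k)$ measures the input needed to move the terminal state within the
reachable subspace, and $d(k)$ is the terminal error that no input can remove.
If the model is controllable and $N\ge\bar n$, then $d(k)=0$.

\subsection{Results}

\begin{thm}\label{control}
Let Assumption~\ref{actrl} hold, let $\theta(k)$ be bounded, and let
$\delta(k)$ satisfy, for all $k$,
\begin{equation}\label{slow}
\|\theta(k+1)-\theta(k)\|\le\delta(k),\qquad
\|x(k+1)-\theta(k)\varphi(k)\|\le\delta(k)\big(1+\|\varphi(k)\|\big).
\end{equation}
Define
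\begin{equation}\label{beta}
\beta(k)=\big(1+\kappa(k)+\kappa(k+1)\big)\big(\sqrt{\epsilon(k)}+d(k)+\delta(k)\big).
\end{equation}

(i) If $\kappa(k)$ is bounded, then \eqref{gain} holds.

(ii) If \eqref{gain} holds and $\beta(k)\to0$, then $x(k)\to0$ and $v(k)\to0$.
\end{thm}

\section{The Proximity-based Estimation Scheme}\label{sest}

\subsection{Problem Setup}

Now let $x(k)$ and $v(k)$ be any data. For a window length $\bar N\ge1$, the
residual of a model $\theta=[A\;\,B]$ is
\[
e(\theta,k)=\big(x(k-j)-\theta\varphi(k-j-1)\big)_{j=0}^{\bar N-1}.
\]
Starting from $\theta(0)$, the estimator of \cite{EPY} computes, for $k\ge1$,
\begin{equation}\label{est}
\begin{split}
\theta^*(k)&=\arg\min_\theta\;c\big(e(\theta,k),k\big)+D\big(\theta,\theta(k-1)\big),\\
\theta(k)&=(1-\lambda_k)\theta^*(k)+\lambda_k\theta(k-1).
\end{split}
\end{equation}
Here $D(a,b)=g(a)-g(b)-\langle\nabla g(b),a-b\rangle$ is the Bregman distance of
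a real function $g$ defined on the whole parameter space.

\begin{ass}\label{aest}
Each $c(\cdot,k)$ is real-valued and convex, with $c(e,k)>c(0,k)$ for $e\ne0$.
The function $g$ is strictly convex and of class $C^1$, and $D(a,\cdot)$ is
convex for every $a$. Moreover, $0\le\lambda_k\le\lambda_{\max}<1$.
\end{ass}

All of this is assumed in \cite[Theorem 2]{EPY}, from which the main theorem
there is deduced. We call $c$ \emph{nondegenerate} if
\begin{equation}\label{nondeg}
\liminf_{k\to\infty}\;\min_{\|e\|=\rho}\big(c(e,k)-c(0,k)\big)>0
\qquad\text{for every }\rho>0 .
\end{equation}
Under Assumption~\ref{aest}, this is automatic when $c$ does not depend on $k$.

\subsection{Results}

\begin{thm}\label{estim}
Let Assumption~\ref{aest} hold, and suppose that some matrix $\theta^\circ$
satisfies $x(k+1)=\theta^\circ\varphi(k)$ for all large $k$. Then the sequence
$\theta(k)$ is well defined and bounded, and \eqref{slow} holds with
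\begin{equation}\label{delta}
\delta(k)=\|\theta^*(k+1)-\theta(k)\|+\|e(\theta^*(k+1),k+1)\| .
\end{equation}
If $c$ is nondegenerate, then $\delta(k)\to0$.
\end{thm}

\begin{rem}
The rows of $\theta$ that merely shift past inputs in \eqref{state} are known and
have zero residual. One may fix them and omit them from \eqref{est}. The proof
is the same for this variant.
\end{rem}

\section{The Overall Scheme}\label{sall}

The following standard fact supplies the matrix $\theta^\circ$.

\begin{lem}\label{signal}
If $m\ge n$, there is a matrix $\theta^\circ$ such that every trajectory of
\eqref{sys} satisfies $x(k+1)=\theta^\circ\varphi(k)$ for all $k\ge m-1$.
\end{lem}

At time $k$ the closed loop forms $x(k)$ by \eqref{state}, updates $\theta(k)$ by
\eqref{est}, and applies the input $v(k)$ given by \eqref{mpc} to \eqref{sys}.
Let $\beta(k)$ be defined by \eqref{beta} and \eqref{delta}.

\begin{thm}\label{main}
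Let Assumptions~\ref{aplant}--\ref{aest} hold, and consider the closed loop
trajectory starting from any $z(0)$ and $\theta(0)$. Suppose that

(a) the gain bound \eqref{gain} holds and $\beta(k)\to0$.

\noindent Then $z(k)\to0$ and $v(k)\to0$. Condition (a), and hence the
conclusion, holds in particular if

(b) $\kappa(k)$ is bounded, $d(k)\to0$, and $c$ is nondegenerate.
\end{thm}

\begin{rem}\label{compare}
Each condition in (b) is used in the proof of \cite[Theorem 3]{EPY}.

That proof applies \cite[Lemma 2]{EPY}, which requires
\cite[Assumption 5\,a)]{EPY}. This assumption bounds, uniformly in $k$, the
linear map from an initial state and a prescribed terminal state to the optimal
inputs. With initial state zero, it says that every reachable terminal state $r$
is attained by inputs of norm at most a constant times $\|r\|$. Hence it implies
that $\kappa(k)$ is bounded.

The condition $d(k)\to0$ is \cite[Assumption 4(c)]{EPY}. It is secured there by
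choosing $\theta(0)$ and $\lambda_k$ so that every estimate is controllable,
with a horizon no shorter than the state dimension.

Finally, the proof of \cite[Theorem 2]{EPY} passes from vanishing estimation
costs to vanishing residuals. Nondegeneracy justifies this step, which fails in
Example~\ref{ex2}.
\end{rem}

\begin{rem}
If $N\ge\bar n$ and the estimates converge to a controllable model, then $E_k$
tends to a matrix of full row rank. So (b) holds for nondegenerate $c$, which
covers the case noted after \cite[Theorem 3]{EPY}. In general, (b) asks for
controllability of neither the plant nor the estimates, and (a) even permits
$\kappa(k)$ to be unbounded.
\end{rem}

\section{Counterexamples}\label{sex}

In all examples $m=\bar N=\alpha=1$, $\lambda_k=0$, $z(0)=1$, the weights
$Q,R,Q_N$ are identity matrices, and $g(\theta)$ is the sum of the squared
entries of $\theta$. Every estimate will be controllable, in which case
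$\lambda_k=0$ is the choice made in the proof of \cite[Theorem 2]{EPY}. We read
the gain assumptions of \cite{EPY} as its proofs use them, namely as conditions
on the trajectory under consideration.

\subsection{Scalar system}

Take $z(k+1)=2z(k)+v(k)$, $y=z$, $N=1$ and $c(e,k)=\omega_ke^2$ with
$\omega_k>0$. Write $\theta(k)=[a_k\;\,b_k]$. If $x(k)=1$, then \eqref{mpc} gives
$v(k)=-a_kb_k/(\epsilon(k)+b_k^2)$. Hence $v(k)=-1$ and $x(k+1)=1$, provided that
\begin{equation}\label{exc}
\epsilon(k)=b_k(a_k-b_k).
\end{equation}
For these data, the optimality condition of \eqref{est} reads
\begin{equation}\label{exe}
a_k-a_{k-1}=b_{k-1}-b_k=\omega_k(1-a_k+b_k).
\end{equation}
By induction, sequences that satisfy \eqref{exc} and \eqref{exe} with
$\epsilon(k)>0$ describe a closed loop trajectory with $z(k)=1$ for all $k$.

\begin{exa}[Bounded gains do not suffice]\label{ex1}
With $t_k=3^{-k-1}$, let
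\[
\omega_k=1,\qquad a_k=1-t_k,\qquad b_k=t_k,\qquad \epsilon(k)=t_k(1-2t_k).
\]
Then $0<\epsilon(k)\to0$, \eqref{exc} holds, and all three members of
\eqref{exe} equal $2t_k$. The plant is controllable and observable. The
estimator is the least-squares one, and its estimates are controllable and
converge. The solution of \eqref{mpc} is $u_0=-x(k)$, $x_0=x(k)$,
$x_1=(1-2t_k)x(k)$, so \cite[Assumption 5\,b)]{EPY} holds with $M=1$. Since
$z(k)=1$ for all $k$, this refutes \cite[Theorem 3]{EPY}.

Here $\kappa(k)=1/t_k\to\infty$. Thus Assumption 5\,b) does not imply
Assumption 5\,a), contrary to Step 1 in the proof of \cite[Theorem 1]{EPY}. For
any other prescribed $\lambda_k\in[0,\lambda_{\max}]$, the example persists with
$t_0=1/3$ and $t_k=(1+2\lambda_k)t_{k-1}/3$.
\end{exa}

\begin{exa}[Nondegeneracy cannot be dropped from (b)]\label{ex2}
With $s_k=2^{-k-1}$, let
\[
\omega_k=\frac{s_k}{1+2s_k},\qquad a_k=-1-s_k,\qquad b_k=-1+s_k,\qquad
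\epsilon(k)=2s_k(1-s_k).
\]
Again $0<\epsilon(k)\to0$ and \eqref{exc} holds, and all members of \eqref{exe}
equal $s_k$. So $z(k)=1$ for all $k$, although $\kappa(k)\le2$, $d(k)=0$, and $c$
satisfies the requirements of \cite{EPY}.
\end{exa}

\subsection{System with two outputs}

\begin{exa}[Bounded $\beta$ does not suffice in (a)]\label{ex3}
Take $z(k+1)=v(k)$, $y=(z,0)$, $N=2$ and $c(e,k)=\|e\|^2$. We choose
$\epsilon(k)$ so that, for all $k$,
\[
x(k)=(1,0),\qquad v(k)=1,\qquad
A(k)=\begin{bmatrix}0&0\\ t_k&-2/3\end{bmatrix},\qquad
B(k)=\begin{bmatrix}1\\ t_k\end{bmatrix},\qquad t_k=3^{-k-1}.
\]
For these data, \eqref{est} divides the two entries $t_{k-1}$ by three and leaves
the others unchanged, as required. With $t=t_k$, $w=1/\epsilon(k)$ and
$s=(u_0-2)/3$, the objective of \eqref{mpc} is
\[
1+2u_0^2+t^2(1+u_0)^2+(1+w)u_1^2+wt^2(s+u_1)^2 .
\]
The minimizing $u_1$ satisfies $|u_1|\le|s|$ and turns the last two terms into
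$\mu s^2$, where $1/\mu=1/(1+w)+1/(wt^2)$. The optimal $u_0$ therefore equals $1$
exactly when $\mu=18(1+t^2)$. As $w$ runs through $(0,\infty)$, so does $\mu$,
and we choose $w$ accordingly. Since $wt^2\ge\mu$, this gives
$\epsilon(k)\le t_k^2/18$.

Now \eqref{gain} holds and $\delta(k)=O(t_k)$. Moreover,
$E_k=\left[\begin{smallmatrix}0&1\\ t_k/3&t_k\end{smallmatrix}\right]$ gives
$d(k)=0$ and $\kappa(k)=O(1/t_k)$. So $\beta(k)$ is bounded. Yet $z(k)=1$ for all
$k$, although both the plant and the limiting model are stable.
\end{exa}

\section{Conclusion and Outlook}

Bounded gains and controllability of each estimate do not make the scheme of
\cite{EPY} converge. Under Assumptions~\ref{aplant}--\ref{aest}, bounded gains
and $\beta(k)\to0$ do, and the proof reduces to the scalar recursion \eqref{rec}
below. These conditions are sufficient, and we do not claim that they are
necessary. Like the original hypothesis, they refer to the closed loop
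trajectory. The counterexamples use specially matched initial data and weights,
so they leave open whether the scheme converges for almost every
initialization.

\section*{Appendix: Proofs}
\setcounter{subsection}{0}

\subsection{Proof of Theorem \ref{control}}

The letter $C$ denotes constants that do not depend on $k$. The entries of $S_k$
and $T_k$ are fixed polynomials in the bounded matrix $\theta(k)$. Hence these
maps are uniformly bounded, and they change by at most $C\delta(k)$ from $k$ to
$k+1$. Put
\[
W(k)=\|S_k(x(k),u(k))\|,\qquad r(k)=T_k(x(k),u(k)),
\]
and let $\Pi_k=E_kE_k^+$ be the orthogonal projection onto the range of $E_k$.
The vector $(I-\Pi_k)T_k(x(k),u)$ does not depend on $u$ and has norm $d(k)$.

\medskip
\emph{Step 1: comparison.} Given any $u$, let $u'=u-E_k^+T_k(x(k),u)$. Then
$T_k(x(k),u')=(I-\Pi_k)T_k(x(k),u)$, so $u'$ has the least possible terminal
cost. By optimality of $u(k)$, the running cost of $u'$ is at least $W(k)^2$.
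Therefore
\begin{equation}\label{comp}
W(k)\le\|S_k(x(k),u)\|+C\kappa(k)\|T_k(x(k),u)\|\qquad\text{for every }u .
\end{equation}
Taking $u=0$ gives $\|u(k)\|\le CW(k)\le C(1+\kappa(k))\|x(k)\|$, which proves
(i).

From now on assume \eqref{gain}. Then $\|(x(k),u(k))\|\le CW(k)$ and
$W(k)\le C\|x(k)\|$. In particular, there is a fixed $\gamma\in(0,1)$ with
$x(k)^\top Qx(k)\ge(1-\gamma^2)W(k)^2$.

\medskip
\emph{Step 2: the terminal state.} The gradient of the objective vanishes at
$u(k)$, and the gradient of the running cost there has norm at most $CW(k)$.
Thus $\alpha\|x(k)\|^2\|E_k^\top r(k)\|/\epsilon(k)\le CW(k)$. Since
$\Pi_k=(E_k^+)^\top E_k^\top$, we obtain, whenever $W(k)>0$,
\begin{equation}\label{term}
\|r(k)\|\le d(k)+\|\Pi_kr(k)\|\le d(k)+C\,\frac{\kappa(k)\epsilon(k)}{W(k)} .
\end{equation}

\medskip
\emph{Step 3: the shift.} Let $x_1,\dots,x_N$ be the optimal predicted states at
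time $k$, and let $\hat u=(u_1(k),\dots,u_{N-1}(k),0)$. Under the model
$\theta(k)$, the inputs $\hat u$ lead from $x_1$ through $x_2,\dots,x_N$ to
$A(k)x_N$. Compared with $W(k)^2$, the running cost loses its first stage and
gains $x_N^\top Qx_N$. As $\|x_N\|\le C\|r(k)\|$, it follows that
\[
\|S_k(x_1,\hat u)\|\le\gamma W(k)+C\|r(k)\|,\qquad
\|T_k(x_1,\hat u)\|\le C\|r(k)\| .
\]
Because $x_1=\theta(k)\varphi(k)$, the bounds \eqref{slow} show that
\[
S_{k+1}(x(k+1),\hat u)-S_k(x_1,\hat u)
=S_{k+1}(x(k+1)-x_1,0)+(S_{k+1}-S_k)(x_1,\hat u)
\]
has norm at most $C\delta(k)(1+W(k))$. The same holds with $T$ in place of $S$.
So \eqref{comp}, at time $k+1$ and with $u=\hat u$, yields
\begin{equation}\label{shift}
W(k+1)\le\gamma W(k)+C\big(1+\kappa(k+1)\big)\big(\|r(k)\|+\delta(k)(1+W(k))\big).
\end{equation}

\medskip
\emph{Step 4: conclusion.} If $W(k)>\beta(k)$, then \eqref{term} and
\eqref{beta} give
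$(1+\kappa(k+1))\|r(k)\|\le\beta(k)+C\beta(k)^2/W(k)\le C\beta(k)$. Hence
\eqref{shift} implies
\begin{equation}\label{rec}
W(k+1)\le\gamma W(k)+C\beta(k)\big(1+W(k)\big).
\end{equation}
If $W(k)\le\beta(k)$, then \eqref{rec} holds as well, because
$W(k+1)\le C\|x(k+1)\|\le CW(k)+C\delta(k)(1+W(k))$ by \eqref{slow}.

Now let $\beta(k)\to0$. For large $k$ we have
$W(k+1)\le\frac{1+\gamma}{2}W(k)+C\beta(k)$. Thus $W(k)\to0$, and so $x(k)\to0$
and $v(k)\to0$. \hfill$\Box$

\subsection{Proof of Theorem \ref{estim}}

We first recall why $g$ must be quadratic, a known fact \cite{EoM}. For every $a$
and every real $t$, the function
\[
b\mapsto D(ta,b)-g(ta)=\langle\nabla g(b),b\rangle-g(b)-t\langle\nabla g(b),a\rangle
\]
is convex. Dividing by $|t|$ and letting $t\to\pm\infty$ shows that
$\langle\nabla g(\cdot),a\rangle$ is both concave and convex. So $\nabla g$ is
affine. By strict convexity, $D(a,b)=\|a-b\|_g^2$ for a norm $\|\cdot\|_g$ that
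comes from an inner product.

Subtracting $c(0,k)$, we may assume $c(0,k)=0$. The objective $\Phi_k$ in
\eqref{est} is a nonnegative convex function plus $\|\cdot-\theta(k-1)\|_g^2$. It
therefore has a unique minimizer $\theta^*(k)$, and its minimum $h(k)\ge0$
satisfies
\[
\Phi_k(\theta^\circ)\ge h(k)+\|\theta^*(k)-\theta^\circ\|_g^2 .
\]
For large $k$ we have $e(\theta^\circ,k)=0$, so the left side equals
$\|\theta(k-1)-\theta^\circ\|_g^2$. By convexity of the squared norm,
\[
\|\theta(k)-\theta^\circ\|_g^2\le\|\theta(k-1)-\theta^\circ\|_g^2-(1-\lambda_{\max})h(k).
\]
Hence $\theta(k)$ is bounded and $h(k)\to0$. The latter means that
$\theta^*(k)-\theta(k-1)\to0$ and $c(e(\theta^*(k),k),k)\to0$. The function
$c(\cdot,k)$ is nondecreasing along rays from the origin. So under
\eqref{nondeg} we get $e(\theta^*(k),k)\to0$, and thus $\delta(k)\to0$.

The first bound in \eqref{slow} is immediate from \eqref{est}. The second follows
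from
\[
x(k+1)-\theta(k)\varphi(k)=\big(x(k+1)-\theta^*(k+1)\varphi(k)\big)
+\big(\theta^*(k+1)-\theta(k)\big)\varphi(k),
\]
where the first term on the right is a block of $e(\theta^*(k+1),k+1)$.
\hfill$\Box$

\subsection{Proof of Lemma \ref{signal}}

Write $s^{m-n}\det(sI-F)=\sum_{i=0}^m\chi_is^i$, so that $\chi_m=1$, and put
$j=k-m+1\ge0$. For $0\le i\le m$,
\[
y(j+i)=HF^iz(j)+\sum_{l=0}^{i-1}HF^{i-1-l}Gv(j+l).
\]
Multiply by $\chi_i$ and sum over $i$. The terms in $z(j)$ cancel by the
Cayley--Hamilton theorem. Thus $y(k+1)$ is a fixed linear function of
$y(j),\dots,y(k)$ and $v(j),\dots,v(k)$, that is, of $\varphi(k)$. The remaining
entries of $x(k+1)$ are entries of $\varphi(k)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{main}}

By Lemma~\ref{signal} and Theorem~\ref{estim}, the estimates are bounded and
satisfy \eqref{slow}. Under (b), Theorem~\ref{estim} gives $\delta(k)\to0$, hence
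$\beta(k)\to0$, and Theorem~\ref{control}\,(i) gives \eqref{gain}. So (b) implies
(a).

Under (a), Theorem~\ref{control}\,(ii) gives $v(k)\to0$ and $x(k)\to0$, hence
$y(k)\to0$. By detectability, there is a matrix $L$ such that $F-LH$ has spectral
radius less than one. Since
\[
z(k+1)=(F-LH)z(k)+Ly(k)+Gv(k),
\]
we conclude that $z(k)\to0$. \hfill$\Box$

\end{document}
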